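# TWO-POINT BOUNDS AND STRONG LIMIT THEOREMS IN GENERALIZED LINEAR REGRESSION WITH AN ARBITRARY FIXED DESIGN

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study generalized linear models with $n$ independent responses, $p$ coefficients, a known continuous monotone link, known dispersion and an arbitrary non-random design. We prove that the Hellinger bound for testing one coefficient vector against another extends to two convex sets of vectors. If the squared Hellinger distances of the responses add up to at least $L$ for every pair taken from the two sets, and $L\ge C_\varepsilon p\log\log(n+15)$, then some test has errors at most $e^{-(1-\varepsilon)L}$. Without convexity, even $L$ of order $\log n$ may not suffice. It follows that Le Cam's two-point method gives the minimax accuracy for linear functions of the coefficients over a convex set, up to a factor $O(p\log\log n)$ in the information. It also follows that a suitable estimator obeys the upper half of a law of the iterated logarithm. For a closed convex parameter set and candidate models closed under intersection, we further give a necessary and sufficient condition for strongly consistent model selection to be possible. In a logistic example our procedures succeed, while maximum likelihood and every likelihood criterion with a non-random penalty fail.

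*Key words and phrases:* Generalized linear models, Hellinger distance, Helly's theorem, law of the iterated logarithm, model selection, strong consistency.

## 1. Introduction

How much information must a regression experiment contain before one can estimate a coefficient, or decide whether a variable belongs in the model? In normal linear regression the answer can be read from the design matrix, and strong consistency needs no restriction on how the information grows (Lai, Robbins and Wei (1979)). For generalized linear models the standard results give sufficient conditions for particular procedures. They require a smooth link together with bounded regressors or conditions on the Fisher information; see Fahrmeir and Kaufmann (1985) and Chen, Hu and Ying (1999).

Our starting point is Qian and Wu (2006), who extended the logistic results of Qian and Field (2002) to other binomial links. They proved a law of the iterated logarithm for a local maximizer of the likelihood, and strong consistency of selection criteria with penalties between $\log\log n$ and $n$. They assume information of order $n$ in every direction, small leverages, a gap of order $n$ in the log-likelihood, and tail conditions that the log-log and complementary log-log links violate. Yang, Song and Zhang (2019) treat further models under conditions of a similar kind. This leaves the question of which conditions on the link and the design belong to the problem, and which belong to the likelihood method.

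In this paper we allow any known continuous monotone link and any fixed design. An obvious obstacle to any procedure is a pair of coefficient vectors that call for different decisions but give nearly the same distribution. Our main result, Theorem 1, shows that for convex hypotheses there is no other obstacle once the information separating each pair exceeds a constant multiple of $p\log\log n$. From it we derive minimax bounds and an almost sure rate. A separate argument gives the exact condition for strongly consistent selection. That condition is the analogue of one which Wu (1981) showed to be necessary for consistency in nonlinear regression, and sufficient under further assumptions.

Two earlier approaches are related to Theorem 1. The first uses convexity of a set of *distributions*, or of their means; see Le Cam (1973), Birgé (1983), Donoho and Liu (1991), and Goldenshluger, Juditsky and Nemirovski (2015). A nonlinear link destroys this convexity. Compton and Valiant (2025) show that, without it, two-point bounds can be unattainable even in location problems.

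The second approach first estimates the whole regression function. Baraud and Chen (2020) do so for arbitrary designs and monotone links, with total squared Hellinger error of order $p\{1+\log_+(n/p)\}$. Chardon, Pathak and Zhivotovskiy (2026) show that, for $3\le p\le n$, this is also the worst-case order of the logistic log-likelihood ratio. This route yields Theorem 1 with $\log n$ in place of $\log\log n$ and with a smaller exponent. The Example in the Appendix shows that its logarithm cannot be removed for general links. We use instead the convexity of the *coefficient* sets, through Helly's theorem and random sampling methods from computational geometry.

Section 2 sets out the framework and Section 3 states the results. They are proved in Section 4 and discussed in Section 5. The Appendix proves the lemmas, verifies the conditions for standard models and gives the Example.

## 2. Generalized Linear Models and Model Selection

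Let $\mathbf x_1,\mathbf x_2,\ldots$ be non-random vectors in $\mathbb R^p$, and put $\eta_i(\beta)=\mathbf x_i^\top\beta$. Under $P_\beta$ the responses $Y_1,Y_2,\ldots$ are independent, and $Y_i$ has density $f_i(y;\eta_i(\beta))$, where $f_i$ is known. In binomial regression, $f_i(\cdot\,;\eta)$ is the binomial$(m_i,h(\eta))$ density and $h$ is the inverse link.

Define the affinity, the Hellinger distance and the *information* between two coefficient vectors by

$$\rho_i(s,t)=\int\{f_i(\cdot\,;s)f_i(\cdot\,;t)\}^{1/2},\qquad H_i=(1-\rho_i)^{1/2},\qquad D_n(\beta,\gamma)=\sum_{i=1}^nH_i^2(\eta_i(\beta),\eta_i(\gamma)).\tag{1}$$

Thus $D_n\le n$. Write $D_\infty=\lim_nD_n$.

For $K_0,K_1\subset\mathbb R^p$, the *risk* of a test $T=T(Y_1,\ldots,Y_n)\in[0,1]$ is $\sup_{K_0}E_\beta T+\sup_{K_1}E_\gamma(1-T)$. Let $r_n(K_0,K_1)$ be its infimum over $T$. With $\rho_i=\rho_i(\eta_i(\beta),\eta_i(\gamma))$, the classical two-point bounds (Le Cam (1973)) are

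$$\frac12\prod_{i=1}^n\rho_i^2\ \le\ r_n(\{\beta\},\{\gamma\})\ \le\ \prod_{i=1}^n\rho_i\ \le\ e^{-D_n(\beta,\gamma)}.\tag{2}$$

The left side is at least $1/8$ if $D_n\le1/2$. It is at least $e^{-3D_n}/2$ if no term of $D_n$ exceeds $1/2$.

A candidate model is a set $\alpha\subset\{1,\ldots,p\}$. It is *correct* for $\beta$ if $\beta_j=0$ for all $j\notin\alpha$. We assume that the class of candidates contains the full model and is closed under intersection. Examples are all subsets, all subsets containing an intercept, and a nested sequence ending in the full model. Each $\beta$ then has a unique simplest correct model $\alpha(\beta)$.

A rule $\hat\alpha_n$ is *strongly consistent* on $\Theta$ if, for every $\beta\in\Theta$, $P_\beta$-almost surely $\hat\alpha_n=\alpha(\beta)$ for all large $n$. It is *weakly consistent* if $P_\beta\{\hat\alpha_n=\alpha(\beta)\}\to1$ for every $\beta\in\Theta$.

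## 3. Conditions and Main Results

Throughout, $C$ is an absolute constant and $C_\varepsilon$ depends only on $\varepsilon$. Both may change from line to line. We write $\|\cdot\|$ for the maximum norm and $l_n=\log\log(n+15)$. The following conditions are assumed for every $i$.

(C.1) The function $f_i(y;\eta)$ is jointly measurable and strictly positive, and is a density with respect to a $\sigma$-finite measure on a Borel subset of the line.

(C.2) For $s<t$, the ratio $f_i(y;t)/f_i(y;s)$ is non-decreasing in $y$.

(C.3) The map $\eta\mapsto f_i(\cdot\,;\eta)$ is continuous in $L^1$.

These conditions hold for every one-parameter exponential family with known dispersion and a continuous monotone inverse link taking values in the interior of the mean space. Nothing is assumed about the design.

**Theorem 1.** *Let $0<\varepsilon<1$, and let $K_0,K_1\subset\mathbb R^p$ be non-empty convex sets. Suppose that*

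$$D_n(\beta,\gamma)\ge L\ge C_\varepsilon\,p\,l_n\qquad\text{for all }\beta\in K_0,\ \gamma\in K_1 .$$

*Then some non-randomized test of $K_0$ against $K_1$ has risk at most $e^{-(1-\varepsilon)L}$.*

The constant does not depend on $n$, $p$, the design, the link or the response family. The factor $1-\varepsilon$ cannot be replaced by $1+\varepsilon$. Indeed, for testing a normal mean $0$ against $n^{-1/4}$ with unit variance, both $D_n$ and $-\log r_n$ are asymptotic to $\sqrt n/8$.

Theorem 1 applies directly to variable selection on a convex set $\Theta$. Suppose $D_n(\beta,\gamma)\ge L\ge C_\varepsilon pl_n$ whenever $\beta,\gamma\in\Theta$ have $\beta_j=0$ and $|\gamma_j|\ge b$ for some $j$. Then $2p$ tests find the support of any $\beta\in\Theta$ whose non-zero components have size at least $b$, with error probability at most $2pe^{-(1-\varepsilon)L}$.

For $\mathbf a\in\mathbb R^p$, define the two-point modulus

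$$\omega_n(L)=\sup\{\mathbf a^\top(\gamma-\beta):\ \beta,\gamma\in\Theta,\ D_n(\beta,\gamma)<L\}.$$

**Theorem 2.** *Let $\Theta$ be convex, $0<\varepsilon<1$, $L\ge C_\varepsilon pl_n$ and $\omega_n(L)<\infty$. There is an estimator $\hat\tau$ with*

$$\sup_{\beta\in\Theta}P_\beta\{|\hat\tau-\mathbf a^\top\beta|>3\omega_n(L)\}\le e^{-(1-\varepsilon)L}.\tag{3}$$

*Conversely, every estimator satisfies $\sup_{\beta\in\Theta}P_\beta\{|\hat\tau-\mathbf a^\top\beta|\ge\omega_n(1/2)/3\}\ge1/16$.*

For $\beta\ne\gamma$, put $\varrho(\beta,\gamma)=\min\{1,\|\beta-\gamma\|\}$. Let $D_n^*(\beta,\gamma)$ be the minimum of $D_n(\beta',\gamma')$ over all $\beta'$ and $\gamma'$ within distance $\varrho(\beta,\gamma)/4$ of $\beta$ and $\gamma$, respectively.

**Theorem 3.** *There are estimators $\tilde\beta_n$ such that, for every $\beta\in\mathbb R^p$, the following holds $P_\beta$-almost surely. The sequence $\tilde\beta_n$ is bounded, and for all large $n$ either $\tilde\beta_n=\beta$ or*

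$$D_n^*(\beta,\tilde\beta_n)\le C\Big\{p\log\log n+\log\log\frac{16}{\varrho(\beta,\tilde\beta_n)}\Big\}.\tag{4}$$

For example, suppose that $D_n(\gamma,\gamma')\ge c_Kv_n\|\gamma-\gamma'\|^q$ on each compact set $K$ for all large $n$, where $c_K,q>0$ and $v_n/\log\log n\to\infty$. Necessarily $v_n=O(n)$, so the last term of (4) is $O(\log\log n)$ whenever $\varrho\ge v_n^{-1/q}$. Hence

$$\|\tilde\beta_n-\beta\|=O\big((v_n^{-1}\log\log n)^{1/q}\big)\quad\text{a.s.}\tag{5}$$

The case $v_n=n$, $q=2$ is the rate of Qian and Wu (2006). Non-smooth links and slowly growing information are covered as well.

The next theorem requires no rate of growth at all.

**Theorem 4.** (a) *For non-empty compact convex sets $K_0$ and $K_1$, $r_n(K_0,K_1)\to0$ if and only if $D_\infty=\infty$ on $K_0\times K_1$.*

(b) *For a closed convex set $\Theta$, the following are equivalent:*

(i) *some selection rule is weakly consistent on $\Theta$;*

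(ii) *some selection rule is strongly consistent on $\Theta$;*

(iii) *$D_\infty(\beta,\gamma)=\infty$ whenever $\beta,\gamma\in\Theta$ and $\alpha(\beta)\ne\alpha(\gamma)$.*

Maximizing the likelihood does not give these results, even for the canonical link.

**Theorem 5.** *There is a design for binary logistic regression with $p=5$, all subsets being candidates, that has the following properties.*

(a) *The hypothesis of (5) holds with $v_n=(\log n)^{1/2}$ and $q=2$. Hence strongly consistent estimation and selection are possible on $\mathbb R^5$.*

(b) *At some $\beta$, the maximum likelihood estimator is not weakly consistent.*

(c) *No rule that minimizes the negative maximum log-likelihood plus a non-random penalty $C(n,\alpha)$ is weakly consistent on $\mathbb R^5$.*

## 4. Proof of the Results

The idea of the proof of Theorem 1 is as follows. To each $\beta$ we attach an event that is likely under $P_\beta$, in such a way that the events attached to $\beta\in K_0$ and $\gamma\in K_1$ are disjoint. A union bound handles pairs separated by more than $R\asymp p\log(n+1)+L$. The closer pairs are too many for a union bound. We therefore replace such a pair by a proxy $b=(b_0,b_1)\in K_0\times K_1$ whose linear predictors lie nearly between those of $\beta$ and $\gamma$. Helly's theorem lets us do this so that each $\beta$ has to consider, in effect, only $(C_\varepsilon R/L)^{2p}$ proxies. The logarithm of this number is of order $p\log\log n$ at most.

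We first construct an additive substitute for $H_i^2$. Fix $n$ and put $\delta=(64n)^{-1/2}$. For each $i$, let $g_0=0$, and let $g_{k+1}$ be the first point to the right of $g_k$ with $H_i(g_k,g_{k+1})=\delta$, stopping if there is none. Proceed in the same way to the left. By (C.3) this grid is locally finite.

Put $\lambda(j,k)=-\log\rho_i(g_j,g_k)$ for $j<k$, and $\lambda(j,k)=0$ otherwise. Give the grid interval $[g_j,g_k]$, $j<k$, the *weight*

$$\lambda(j,k)-\lambda(j+1,k)-\lambda(j,k-1)+\lambda(j+1,k-1).$$

Call the interval *short* if $H_i(g_j,g_k)\le1/4$. Let $d_i(s,t)$ be the total weight of the short intervals contained in the closed interval with endpoints $s$ and $t$.

Finally, let $I_i(\beta,\gamma)$ be the closed interval with endpoints $\eta_i(\beta)$ and $\eta_i(\gamma)$, and put

$$V(\beta,\gamma)=\sum_{i=1}^nd_i(\eta_i(\beta),\eta_i(\gamma)),\qquad e(b;\beta,\gamma)=\sum_{\sigma=0}^1\sum_{i=1}^n\ \min_{s\in I_i(\beta,\gamma)}H_i^2(\eta_i(b_\sigma),s).$$

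Thus $e$ measures how far the proxy $b$ is from lying between $\beta$ and $\gamma$.

**Lemma 1.** (a) *$H_i(s,t)$ does not decrease when the interval between $s$ and $t$ is enlarged. The weights are non-negative, and those of all grid intervals within $[g_j,g_k]$ add up to $\lambda(j,k)$. In particular, $d_i(s,t)\ge d_i(s,u)+d_i(u,t)$ for $s\le u\le t$.*

(b) *$H_i^2(s,t)\le64d_i(s,t)+1/n$.*

(c) *$d_i(s,t)\le C\{d_i(s,u)+d_i(u,t)+1/n\}$ for all $s,t,u$.*

(d) *If $s_i$ lies in the closed interval between $\eta_i(\beta)$ and $t_i$ for each $i$ in a finite set $J$, then*

$$P_\beta\Big\{\prod_{i\in J}\frac{f_i(Y_i;t_i)}{f_i(Y_i;s_i)}\ge1\Big\}\le\prod_{i\in J}\rho_i(s_i,t_i).$$

The events in the next two lemmas depend only on $Y_1,\ldots,Y_n$.

**Lemma 2.** *Let $p\le n$, $L\ge1$ and $R=C_1\{p\log(n+1)+L\}$, where $C_1\ge1$ is a suitable absolute constant. There are events $A(\beta)$ with $P_\beta\{A(\beta)^c\}\le e^{-L}$, such that $A(\beta)\cap A(\gamma)=\emptyset$ whenever $V(\beta,\gamma)\ge R$.*

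**Lemma 3.** *For $0<\varepsilon<1$ there is a $\kappa=\kappa(\varepsilon)\in(0,1)$ with the following property. If $b=(b_0,b_1)$ and $W=D_n(b_0,b_1)\ge C_\varepsilon p$, then there are events $B(\beta,b)$ with*

$$P_\beta\{B(\beta,b)^c\}\le2e^{-(1-\varepsilon)W},$$

*such that $B(\beta,b)\cap B(\gamma,b)=\emptyset$ whenever $e(b;\beta,\gamma)\le\kappa W$.*

**Lemma 4.** *There is an absolute constant $C_2\ge1$ with the following property. Let $K_0,K_1$ be closed and convex, and let $1\le q\le R$. There are measures $Q_\beta$, $\beta\in\mathbb R^p$, of total mass at most one on a countable subset of $K_0\times K_1$, such that*

$$\sum_{b:\ e(b;\beta,\gamma)\le C_2q}\min\{Q_\beta(b),Q_\gamma(b)\}\ \ge\ (C_2R/q)^{-2p}\tag{6}$$

*whenever $\beta\in K_0$, $\gamma\in K_1$ and $V(\beta,\gamma)\le R$.*

The lemmas are proved in the Appendix.

**Proof of Theorem 1.** Since $D_n$ is continuous, we may take $K_0$ and $K_1$ closed. The hypothesis implies $p\le L\le n$. Take $R$ from Lemma 2. Apply Lemma 3 with $\varepsilon/2$, and Lemma 4 with $q=\kappa L/C_2$. If $C_\varepsilon$ is large, then $1\le q\le R$. Since $R/L\le C\log(n+1)$,

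$$M:=(C_2R/q)^{2p}\le\exp(C'_\varepsilon\,p\,l_n),\tag{7}$$

where $C'_\varepsilon$ is determined by $\kappa$.

Call $\beta$ *plausible* if $A(\beta)$ occurs and

$$Q_\beta\{b:\ B(\beta,b)\text{ does not occur}\}<\frac1{2M}.$$

Every $b\in K_0\times K_1$ has $D_n(b_0,b_1)\ge L$. Lemmas 2 and 3 and Markov's inequality therefore give

$$P_\beta\{\beta\text{ is not plausible}\}\le e^{-L}+4Me^{-(1-\varepsilon/2)L}\le\tfrac12e^{-(1-\varepsilon)L}.\tag{8}$$

The last step follows from (7) when $C_\varepsilon$ is large.

Suppose that $\beta\in K_0$ and $\gamma\in K_1$ are both plausible. Then $V(\beta,\gamma)<R$, so the sum in (6) is at least $1/M$. The terms for which $B(\beta,b)$ fails contribute less than $1/(2M)$, and so do those for which $B(\gamma,b)$ fails. Hence both events occur for some $b$ with $e(b;\beta,\gamma)\le\kappa L\le\kappa D_n(b_0,b_1)$. This contradicts Lemma 3.

Now fix a countable dense subset of $K_1$, and decide for $K_1$ exactly when one of its points is plausible. By (8), the error probability is at most $\frac12e^{-(1-\varepsilon)L}$ on $K_0$ and on the dense subset. By (C.3) the bound extends to all of $K_1$. ∎

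**Proof of Theorem 2.** For the converse, choose a pair with $D_n<1/2$ and $\mathbf a^\top(\gamma-\beta)\ge\frac23\omega_n(1/2)$. Apply (2) to the test that picks the value of the functional nearer to $\hat\tau$.

For (3) we combine tests, as in Donoho and Liu (1991). If $L>n$, then $\omega_n(L)$ is the length of the range of $\mathbf a^\top\beta$. If $\omega_n(L)=0$, convexity and continuity make $\mathbf a^\top\beta$ constant. In both cases a constant estimator suffices.

Otherwise put $\Delta=\frac43\omega_n(L)$. For each integer $k$, Theorem 1 gives a test $T_k$ between

$$\Theta\cap\{\mathbf a^\top\beta\le k\Delta\}\quad\text{and}\quad\Theta\cap\{\mathbf a^\top\beta\ge(k+1)\Delta\}$$

with risk at most $e^{-(1-\varepsilon/2)L}$. If one of the sets is empty, $T_k$ rejects that set.

Let $m=\lceil128R/L\rceil\le C\log(n+1)$. Call $\beta\in\Theta$ *compatible* if $A(\beta)$ occurs and no $T_k$ with

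$$[k\Delta,(k+1)\Delta]\subset[\mathbf a^\top\beta-m\Delta,\ \mathbf a^\top\beta+m\Delta]$$

rejects a set containing $\beta$. Under $P_\beta$ this fails with probability at most $e^{-L}+2me^{-(1-\varepsilon/2)L}\le e^{-(1-\varepsilon)L}$.

Let $\beta$ and $\gamma$ be compatible. If $|\mathbf a^\top(\gamma-\beta)|\ge m\Delta$, divide the segment joining them into $m$ equal parts. Each part has $D_n\ge L$, and hence $V\ge L/128$ by Lemma 1(b). Lemma 1(a) then gives $V(\beta,\gamma)\ge R$, which is impossible. If $2\Delta\le|\mathbf a^\top(\gamma-\beta)|<m\Delta$, some interval $[k\Delta,(k+1)\Delta]$ lies between the two values, and $T_k$ excludes one of the points. Therefore $|\mathbf a^\top(\gamma-\beta)|<2\Delta$.

Let $\hat\tau=\mathbf a^\top\gamma$ for the first compatible $\gamma$ in a fixed dense sequence in $\Theta$, and $\hat\tau=0$ if there is none. For $\beta$ in that sequence, $P_\beta\{|\hat\tau-\mathbf a^\top\beta|\ge2\Delta\}\le e^{-(1-\varepsilon)L}$. Since $2\Delta<3\omega_n(L)$, (C.3) gives (3). ∎

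**Proof of Theorem 3.** Consider the half-open dyadic cubes of side $2^{-k}$, $k\ge2$. Call a pair of distinct cubes of the same level $k$ *admissible* if $k=2$, or if the distance between them is less than $2^{3-k}$. The *cost* $s$ of the pair is the distance between the cubes if $k=2$, and is $2\log k$ otherwise. A cube of level $k\ge3$ belongs to at most $17^p$ admissible pairs. Hence, for each $\beta$,

$$\sum e^{-s}<\infty,\tag{9}$$

the sum being over the admissible pairs in which one cube contains $\beta$.

Let $C_3$ be the constant of Theorem 1 for $\varepsilon=1/2$. For an admissible pair and an integer $j\ge1$, let $n(j)$ be the first time, if any, at which $D_n\ge j$ on the product of the two cubes. If $j\ge\max\{C_3pl_{n(j)},4s\}$, carry out the test of Theorem 1 at time $n(j)$, and say that it has *rank* $j$. Its risk is at most $e^{-j/2}\le e^{-s}e^{-j/4}$. By (9) and the Borel–Cantelli lemma, $P_\beta$-almost surely only finitely many tests reject a cube containing $\beta$.

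Let $N_n(\gamma)$ be the largest rank of a test that has rejected a cube containing $\gamma$ by time $n$, or zero if there is none. Such ranks are at most $n$, so only finitely many levels are involved. Thus $N_n$ is constant on the cubes of some level. Let $\tilde\beta_n$ be the first minimizer of the integer $N_n(\gamma)+\lceil\|\gamma\|\rceil$ in an enumeration of the dyadic rational points. Comparison with a dyadic point close to $\beta$ shows that almost surely there is a finite $\Gamma$ with

$$N_n(\beta)\le\Gamma\quad\text{and}\quad N_n(\tilde\beta_n)+\|\tilde\beta_n\|\le\Gamma\qquad\text{for all }n.$$

Suppose $\tilde\beta_n\ne\beta$, and choose $k$ with $2^{-k}\le\varrho(\beta,\tilde\beta_n)/4<2^{1-k}$. The cubes of level $k$ containing $\beta$ and $\tilde\beta_n$ form an admissible pair, and $D_n\ge D_n^*(\beta,\tilde\beta_n)$ on their product.

Put $j=\lceil C_3pl_n+8\log k\rceil$. For large $n$ we have $j>\Gamma$ and $j\ge4s$, since $s\le\Gamma+\|\beta\|$ when $k=2$. If $D_n^*\ge j$, a test of rank $j$ has rejected one of the two cubes by time $n$, which contradicts $j>\Gamma$. Hence $D_n^*<j$. Since $k<\log_2(8/\varrho)$, this gives (4). ∎

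**Proof of Theorem 4.** By (C.1) and the theorem of Kakutani (1948), $P_\beta$ and $P_\gamma$ are equivalent when $D_\infty(\beta,\gamma)<\infty$. This proves necessity in (a), and that (i) implies (iii).

We turn to sufficiency in (a). Write $P_\mu=\int P_\beta\,d\mu(\beta)$. By the minimax theorem of Le Cam and Kraft (Kraft (1955)), $r_n$ is the supremum of $o_n(\mu_0,\mu_1)$ over priors $\mu_\sigma$ on $K_\sigma$. Here $o_n$ is the integral of the minimum of the two mixture densities of $Y_1,\ldots,Y_n$. The functions $o_n$ decrease with $n$, and by (C.3) they are continuous on the weakly compact set of pairs of priors. By Dini's theorem it suffices to show that $P_{\mu_0}$ and $P_{\mu_1}$ are always singular.

Suppose they are not. Draw $\beta$ from $(\mu_0+\mu_1)/2$, and then draw $\mathbf Y=(Y_1,Y_2,\ldots)$ from $P_\beta$. Let $\Pi_{\mathbf Y}$ be the posterior distribution and $F(\mathbf Y)$ its support. With positive probability, $F(\mathbf Y)$ meets both of the disjoint sets $K_0$ and $K_1$.

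*Step 1: the support may be taken non-random.* By Bayes' formula and (C.1), $\Pi_{\mathbf Y}$ is almost surely equivalent to the posterior given $(Y_i)_{i>n}$, for every $n$. So for each rational open ball $U$, the event $\{\Pi_{\mathbf Y}(U)>0\}$ agrees almost surely with a tail event. Kolmogorov's zero-one law under each $P_\beta$ shows that its indicator is almost surely a function of $\beta$. These countably many indicators determine $F(\mathbf Y)$.

Condition on the indicators. Because they are functions of $\beta$, the conditional law of $(\beta,\mathbf Y)$ has the form $\mu(d\beta)P_\beta(d\mathbf y)$ for almost every value. Because they are functions of $\mathbf Y$, the posterior is still $\Pi_{\mathbf Y}$. We thus obtain a prior $\mu$ and a fixed compact set $F$, meeting both $K_0$ and $K_1$, such that $F(\mathbf Y)=F$ almost surely. Then $\mu(F)=1$. For any open set $U$ meeting $F$,

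$$\int_UP_\beta\,d\mu(\beta)\ \text{ is equivalent to }P_\mu,\tag{10}$$

since its density $\Pi_{\mathbf Y}(U)$ is almost surely positive.

*Step 2: two parts of $F$ can be distinguished.* Let $F_\sigma=F\cap K_\sigma$, and choose $b_\sigma$ in the relative interior of the convex hull of $F_\sigma$. Convexity gives $b_\sigma\in K_\sigma$, so $D_\infty(b_0,b_1)=\infty$. After interchanging the two sets if necessary, this series diverges over the indices with $\eta_i(b_0)<\eta_i(b_1)$. We keep only those indices.

Let $\mathbf z_{\sigma i}$ be the projection of $\mathbf x_i$ on the linear span of $F_\sigma-b_\sigma$, scaled to unit length unless it is zero. By compactness there is a point $(\mathbf z_0,\mathbf z_1)$ such that, for each of its neighbourhoods, the series diverges over the set $J$ of indices with $(\mathbf z_{0i},\mathbf z_{1i})$ in that neighbourhood.

If $\mathbf z_0\ne0$, the choice of $b_0$ provides a point $a_0\in F_0$ with $\mathbf z_0^\top(a_0-b_0)<0$. If $\mathbf z_0=0$, then $\mathbf z_{0i}=0$ on $J$ for small neighbourhoods, and we take any $a_0\in F_0$. Choose $a_1\in F_1$ in the same way, with the opposite sign.

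For a small enough neighbourhood of $(\mathbf z_0,\mathbf z_1)$, there are then open sets $U_\sigma\ni a_\sigma$, disjoint from $K_{1-\sigma}$, such that

$$\eta_i(\beta)\le\eta_i(b_0)<\eta_i(b_1)\le\eta_i(\gamma)\qquad(i\in J,\ \beta\in U_0\cap F,\ \gamma\in U_1\cap F).$$

Consider the likelihood ratio tests of $b_0$ against $b_1$ based on the indices $i\le n$ in $J$. By Lemma 1(d), their errors tend to zero uniformly on $U_0\cap F$ and $U_1\cap F$. The mixtures over $U_0$ and $U_1$ are therefore singular, which contradicts (10). This proves (a).

Clearly (ii) implies (i), so it remains to derive (ii) from (iii). For each candidate $\alpha$, each $j\notin\alpha$, each sign and each $k\ge1$, consider the sets

$$\{\beta\in\Theta:\|\beta\|\le k,\ \alpha\text{ is correct for }\beta\}\quad\text{and}\quad\{\gamma\in\Theta:\|\gamma\|\le k,\ \pm\gamma_j\ge1/k\}.$$

If either is empty, a constant test makes no error. Otherwise (iii) allows us to apply (a). Choose $n_1<n_2<\cdots$ so that all these pairs have non-randomized tests with risk at most $2^{-k}$ at time $n_k$.

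For $n_k\le n<n_{k+1}$, retain the candidates that are rejected by none of their tests at time $n_k$. Select a retained candidate of least dimension. By the Borel–Cantelli lemma, the retained candidates are eventually exactly the correct ones, almost surely. ∎

**Proof of Theorem 5.** Put $u_\beta(j)=(\beta_2-\beta_1)+(\beta_3-\beta_1)j+(\beta_4-\beta_1)j^2$. The design is built in stages. Stage $k$ has a size $M=M_k$, with $\lambda=\log M$, and consists of four groups, in this order:

1. $\lceil\sqrt\lambda\rceil$ rounds of the five unit vectors;
2. $M$ copies of each of the first four unit vectors;
3. $M$ points with predictors $\xi_j=M^4u_\beta(j)-\lambda\beta_1$, $1\le j\le M$;
4. $M$ points with predictors $\xi'_j=8M^4u_\beta(j)-2\lambda(\beta_1+\beta_5)$, $1\le j\le M$.

Group 3 adapts the Vandermonde design of Chardon, Pathak and Zhivotovskiy (2026). Group 4 transfers its effect to $\beta_5$.

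Let $M_k\to\infty$ so fast that the earlier stages contain fewer than $M$ observations, and contribute at least $-\sqrt\lambda$ to the log-likelihood on $\|\beta\|\le3$, whatever the responses. For large $n$, the number of rounds of unit vectors completed by time $n$ is at least a constant multiple of $(\log n)^{1/2}$. This proves (a).

Let the true value be $\beta^{(t)}=(1,1,1,1,t)^\top$, with $t=0$ or $1$. Let $\mathcal L$ be the log-likelihood at the end of stage $k$, with the contribution of group 2 reduced by its supremum. Every group then contributes at most zero.

Group 2 consists of four binomial samples of size $M$. Hence, with probability tending to one, its reduced contribution is at least $-\sqrt\lambda$ when $\max_{j\le4}|\beta_j-1|\le1/M$, and at most $-\lambda$ when $|\beta_1-1|\ge0.1$. We work on this event.

Let $E_m$ be the event that group 3 has exactly $m$ successes and group 4 has none. The success probabilities are $1/(M+1)$ in group 3 and at most $M^{-2}$ in group 4. So the probabilities of $E_0$ and $E_1$ both tend to $e^{-1}$.

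On $E_1$, with the success at $j$, the two observations indexed by $j$ contribute at most

$$\min(0,\xi_j)-\max(0,\xi_j')\le\xi_j-\xi'_j/8=-\lambda(3\beta_1-\beta_5)/4.$$

Together with the bound for group 2, this gives $\mathcal L\le-\lambda/6$ throughout $\{\beta_5\le2\}$.

Now take $\beta_1=1$ and $\beta_5=3$, and choose the other components so that $M^4u_\beta(i)=\lambda-2\lambda(i-j)^2$. For large $M$ they lie within $1/M$ of $1$. At this point $\xi_j=\xi'_j=0$, and all other predictors in groups 3 and 4 are at most $-2\lambda$. Thus $\mathcal L\ge-C\sqrt\lambda$ there. So on $E_1$ no maximizer has $\beta_5\le2$, which proves (b).

Let $G_k$ be the gain in maximum log-likelihood of the full model over the model $\{1,2,3,4\}$. For large $k$ we have just shown that $G_k\ge\lambda/7$ on $E_1$. On $E_0$ we have $\mathcal L(\beta^{(0)})\ge-C\sqrt\lambda$, so $G_k\le C\sqrt\lambda$. If the extra penalty for the full model is at most $\lambda/10$ at the end of infinitely many stages, the rule is inconsistent at $\beta^{(0)}$. Otherwise it is inconsistent at $\beta^{(1)}$. This proves (c). ∎

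## 5. Discussion

The results separate the difficulty of a regression problem from the behaviour of its likelihood. Smoothness and tail conditions on the link, and conditions on leverages and eigenvalue ratios, play no part in whether consistent selection is possible. In particular, the four usual binomial links obey the same criterion. Theorem 5 shows that likelihood methods, including BIC and the Hannan–Quinn criterion, do need further conditions.

We do not know whether the factor $\log\log n$ in Theorems 1 and 2 is necessary, or whether the dependence on $p$ is the best possible. Theorem 4(a) removes the factor for a fixed design and fixed compact hypotheses, but it gives no rate. Theorem 3 is an upper bound and does not identify a limiting constant.

Our procedures establish what is statistically possible, and we make no claim that they can be computed efficiently. Unknown links, unknown dispersion and adaptively chosen designs are not covered.

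## Appendix

**Proof of Lemma 1.** We drop the index $i$ in parts (a) to (c).

(a) For $s<s'$ and $y<y'$, put

$$\Delta_{s,s'}(y,y')=\{f(y;s)f(y';s')\}^{1/2}-\{f(y';s)f(y;s')\}^{1/2}.$$

This is non-negative by (C.2). Expanding the product, as in the composition formula of Karlin (1968), gives

$$\rho(s,t)\rho(s',t')-\rho(s,t')\rho(s',t)=\iint_{y<y'}\Delta_{s,s'}\Delta_{t,t'}\ge0\qquad(s<s',\ t<t').\tag{11}$$

Taking $s'=t$ shows that $\rho(s,t')\le\rho(s,t)\rho(t,t')$, which gives the monotonicity of $H$. Taking $(s,s',t,t')=(g_j,g_{j+1},g_{k-1},g_k)$ shows that the weight of $[g_j,g_k]$ is non-negative for $k\ge j+2$. For $k=j+1$ the weight is $\lambda(j,j+1)\ge\delta^2$. The formula for the sum of the weights follows by inclusion–exclusion and induction on $k-j$.

(b) Let $s\le t$. Each gap of the grid, bounded or not, has $H$-diameter at most $\delta$. So the claim holds if $[s,t]$ contains fewer than two grid points. Otherwise let $s'$ and $t'$ be its extreme grid points, so that $H(s,t)\le H(s',t')+2\delta$.

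If $[s',t']$ is short, so are all its grid subintervals. Then $d(s,t)=-\log\rho(s',t')\ge H^2(s',t')$, and hence $H^2(s,t)\le2d(s,t)+8\delta^2$. If it is not short, the longest short interval starting at $s'$ has $H>1/4-\delta\ge1/8$. Then $d(s,t)\ge1/64\ge H^2(s,t)/64$.

(c) By monotonicity we may assume $s<u<t$. The short intervals counted in $d(s,t)$, but in neither $d(s,u)$ nor $d(u,t)$, all contain $u$. If there are any, their union $[s',t']$ therefore has $H(s',t')\le1/2$. Their total weight is at most

$$-\log\rho(s',t')\le\tfrac43H^2(s',t')\le\tfrac83\{H^2(s,u)+H^2(u,t)\}.$$

Now apply (b).

(d) By (C.2), $Y_i$ is stochastically increasing in its predictor, and $\{f_i(y;t_i)/f_i(y;s_i)\}^{1/2}$ is monotone in $y$. The expectation of this function under $\eta_i(\beta)$ is thus at most its expectation under $s_i$, which is $\rho_i(s_i,t_i)$. Independence and Markov's inequality finish the proof. ∎

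In the next two proofs we use a standard fact. Given $m$ closed half-spaces in $\mathbb R^p$, the sets $\{j:\gamma\text{ lies in the }j\text{th half-space}\}$, $\gamma\in\mathbb R^p$, form a class of Vapnik–Chervonenkis (VC) dimension at most $p$. By Sauer's lemma there are at most $(m+1)^p$ such sets.

**Proof of Lemma 2.** For each $i$ such that $I_i(\beta,\gamma)$ contains at least two grid points, let $s_i$ and $t_i$ be those nearest to $\eta_i(\beta)$ and $\eta_i(\gamma)$, respectively. Let $\Lambda(\beta,\gamma)$ be the product of $f_i(Y_i;t_i)/f_i(Y_i;s_i)$ over these $i$. Then $\Lambda(\beta,\gamma)\Lambda(\gamma,\beta)=1$. Lemma 1(a) and (d) give $P_\beta\{\Lambda(\beta,\gamma)\ge1\}\le e^{-V(\beta,\gamma)}$.

Let $A(\beta)$ be the event that $\Lambda(\beta,\gamma)<1$ for every $\gamma$ with $V(\beta,\gamma)\ge R$. The disjointness is immediate.

Fix $\beta$ and an integer $r\ge1$. If $V(\beta,\gamma)\le r$, each $I_i(\beta,\gamma)$ contains at most $1+r/\delta^2\le65nr$ grid points. So at most $130n^2r$ grid points in all can occur. Whether a given one lies in $I_i(\beta,\gamma)$ is a half-space condition on $\gamma$, or a trivial condition. These conditions determine both $\Lambda$ and $V$, so such $\gamma$ yield at most $(131n^2r)^p$ different statistics.

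Using $(r+1)^p\le(2p)^pe^{(r+1)/2}$ and $p\le n$, we obtain

$$P_\beta\{A(\beta)^c\}\le\sum_{r\ge\lfloor R\rfloor}\{131n^2(r+1)\}^pe^{-r}\le C(262n^3)^pe^{-R/2}.$$

This is at most $e^{-L}$ if $C_1$ is large. ∎

**Proof of Lemma 3.** We use two inequalities for $Z=\max_{S\in\mathcal S}\sum_{i\in S}X_i$, where the $X_i$ are finitely many independent centred variables.

First, if $\mathcal S$ has VC dimension at most $p$, then

$$E\max_{S\in\mathcal S}\Big|\sum_{i\in S}X_i\Big|\le C\Big(p\sum_iEX_i^2\Big)^{1/2}.\tag{12}$$

This follows from symmetrization, Dudley's entropy bound and the covering bound for VC classes, applied with weights $X_i^2$; see van der Vaart and Wellner (1996, Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4).

Second, if $|X_i|\le1$ and $v\ge2EZ+\max_S\sum_{i\in S}EX_i^2$, then Theorem 1.1 of Klein and Rio (2005) gives

$$P\{Z\ge EZ+x\}\le\exp\Big[-\frac x4\log\{1+2\log(1+x/v)\}\Big],\qquad x>0.\tag{13}$$

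It suffices to prove the lemma for $\varepsilon<1/12$, with $12\varepsilon$ in place of $\varepsilon$ in the probability bound.

*The statistics.* Let $w_i=H_i(\eta_i(b_0),\eta_i(b_1))$, and discard the indices with $w_i=0$. In $I_i(b_0,b_1)$, choose $u_i$ at $H_i$-distance $\varepsilon w_i$ from the left end, and $v_i$ at the same distance from the right end. By monotonicity and the triangle inequality, $u_i<v_i$ and

$$(1-2\varepsilon)w_i\le H_i(u_i,v_i)\le w_i.$$

Write $f^-$ and $f^+$ for the densities of $Y_i$ at $u_i$ and $v_i$, and $E^\pm$ for the corresponding expectations. In the manner of the robust tests of Le Cam and Birgé, put

$$\bar f^{\pm}=(1-\varepsilon^2)f^\pm+\varepsilon^2f^\mp,\qquad\psi_i=\tfrac12\log(\bar f^+/\bar f^-).$$

The function $\psi_i$ is non-decreasing, and $|\psi_i|\le\log(1/\varepsilon)$. By convexity of the squared Hellinger distance, $\bar f^\pm$ is within $\varepsilon H_i(u_i,v_i)$ of $f^\pm$. The distance between $\bar f^-$ and $\bar f^+$ is therefore at least $(1-2\varepsilon)^2w_i$. Since $E^-e^{\psi_i}\le E^+e^{\psi_i}$,

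$$E^-e^{\psi_i}\le\int e^{\psi_i}\bar f^-=\int(\bar f^-\bar f^+)^{1/2}\le e^{-(1-8\varepsilon)w_i^2}.\tag{14}$$

The same bound holds for $E^+e^{-\psi_i}$.

Next let $z=(f^+-f^-)/(f^++f^-)$. Then $E^\pm z=\pm\frac12(E^+z^2+E^-z^2)$ and $E^+z^2+E^-z^2\le4w_i^2$. Also, $\psi_i=\tanh^{-1}\{(1-2\varepsilon^2)z\}$ differs from $(1-2\varepsilon^2)z$ by at most $C_\varepsilon z^2$. Hence

$$|E^\pm\psi_i|+E^\pm\psi_i^2\le a_\varepsilon w_i^2\tag{15}$$

for a constant $a_\varepsilon$ depending only on $\varepsilon$.

*The events.* Fix $\beta$, and let $J=\{i:\eta_i(\beta)\notin(u_i,v_i)\}$. For $i\in J$, put $\zeta_i=\psi_i(Y_i)$ if $\eta_i(\beta)\le u_i$, and $\zeta_i=-\psi_i(Y_i)$ otherwise. Define

$$S(\beta,\gamma)=\{i:[u_i,v_i]\subset I_i(\beta,\gamma)\}\subset J,\qquad T(\beta,\gamma)=\sum_{i\in S(\beta,\gamma)}\zeta_i.$$

Then $S(\beta,\gamma)=S(\gamma,\beta)$ and $T(\beta,\gamma)=-T(\gamma,\beta)$.

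Let $\kappa_0>0$ be a constant, chosen below. Call $S$ *full* if $\sum_{i\notin S}w_i^2\le\kappa_0W$. Let $B(\beta,b)$ be the event that $T(\beta,\gamma)<0$ for every $\gamma$ with $S(\beta,\gamma)$ full.

If $i\notin S(\beta,\gamma)$, one of $\eta_i(b_0)$ and $\eta_i(b_1)$ is at $H_i$-distance at least $\varepsilon w_i$ from $I_i(\beta,\gamma)$. So $e(b;\beta,\gamma)\le\varepsilon^2\kappa_0W$ makes $S(\beta,\gamma)$ full. The antisymmetry of $T$ then gives the required disjointness, with $\kappa=\varepsilon^2\kappa_0$.

*The probability bound.* We may assume that some $S(\beta,\gamma)$ is full, so that $J$ is full. By stochastic ordering, we can couple the $\zeta_i$ under $P_\beta$ with independent variables $\bar\zeta_i\ge\zeta_i$. Here $\bar\zeta_i$ has the law of $\psi_i$ under $f^-$, or of $-\psi_i$ under $f^+$, as appropriate.

Let $Z$ be the maximum of $\sum(E\bar\zeta_i-\bar\zeta_i)$ over the empty set and the sets $J\setminus S(\beta,\gamma)$ with $S(\beta,\gamma)$ full. By (15), whenever $S(\beta,\gamma)$ is full,

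$$T(\beta,\gamma)\le\sum_{i\in J}\bar\zeta_i+a_\varepsilon\kappa_0W+Z.\tag{16}$$

For $i\in J$, the condition $i\in S(\beta,\gamma)$ is a half-space condition on $\gamma$. So (12) gives $EZ\le C(a_\varepsilon pW)^{1/2}$. This is at most $\kappa_0W$ once $W\ge C^2a_\varepsilon p/\kappa_0^2$. Each sum in $Z$ has variance at most $a_\varepsilon\kappa_0W$, and its terms are bounded by $U=2\log(1/\varepsilon)\ge1$.

Apply (13) to $Z/U$, with $x=\varepsilon W/U$ and $v=(2+a_\varepsilon)\kappa_0W$. The logarithm in (13) tends to infinity as $\kappa_0\to0$. We can therefore fix $\kappa_0\le\varepsilon/(1+a_\varepsilon)$, depending only on $\varepsilon$, so that $P\{Z\ge2\varepsilon W\}\le e^{-W}$.

By (16), (14) and Markov's inequality,

$$\begin{aligned}P_\beta\{B(\beta,b)^c\}&\le e^{-W}+P\Big\{\sum_{i\in J}\bar\zeta_i\ge-3\varepsilon W\Big\}\\&\le e^{-W}+e^{3\varepsilon W-(1-8\varepsilon)(1-\kappa_0)W}\le2e^{-(1-12\varepsilon)W}.\end{aligned}$$

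This proves the lemma. ∎

**Proof of Lemma 4.** The proof adapts two ideas from geometric optimization. One is the sampling lemma of Gärtner and Welzl (2001). The other is the thinning argument of Clarkson and Shor (1989), as applied to problems with few violated constraints by Matoušek (1995).

Each short interval $[g,g']$ of positive weight in the $i$th grid gives two *constraints*, both carrying its weight:

- the half-space $\{\eta_i\le g'\}$, which $\beta$ is said to *own* if $\eta_i(\beta)\le g$;
- the half-space $\{\eta_i\ge g\}$, which $\beta$ owns if $\eta_i(\beta)\ge g'$.

Constraints from different intervals are regarded as distinct. Every point satisfies the constraints it owns.

Let $G$ be a set of constraints owned by one point. Since the grids are locally finite, their intersection is that of at most $2n$ of them. Let $b_\sigma(G)$ be the point of least Euclidean norm in $K_\sigma$ that satisfies $G$. Put $b(G)=(b_0(G),b_1(G))$ when both points exist. There are only countably many possible values. A pair $b$ *violates* a constraint if either of its two points does.

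When $b(G)$ exists, there is a *basis* $G^\circ\subset G$ with at most $2p$ members and $b(G^\circ)=b(G)$. To see this, consider the convex set of points of $K_\sigma$ whose Euclidean norm is smaller than that of $b_\sigma(G)$. None of its points satisfies $G$, while the constraints themselves have a common point. By Helly's theorem, at most $p$ of the constraints already exclude that set. Taking the union for $\sigma=0,1$ gives $G^\circ$. Consequently,

$$b(G')=b(G)\quad\text{if }G'\supset G^\circ\text{ and }b(G)\text{ violates no member of }G'.\tag{17}$$

Attach independent exponential variables $X_c$ to the constraints, the rate of $X_c$ being the weight $\nu_c$ of $c$. Put $\theta=4p/q$ and $\theta'=p/R\le\theta$. Let $G_\beta$ consist of the constraints owned by $\beta$ with $X_c\le\theta'$, and define

$$Q_\beta(b)=P\{b(G_\beta)\text{ exists and equals }b\}.$$

Now fix $\beta\in K_0$ and $\gamma\in K_1$ with $V(\beta,\gamma)\le R$. Call a constraint *common* if both points own it, and let $G$ consist of the common constraints with $X_c\le\theta$. Since $\beta$ and $\gamma$ satisfy $G$, the pair $b(G)$ exists. Let $Q$ be its law.

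*Step 1: $b(G)$ is usually nearly between $\beta$ and $\gamma$.* For a common constraint $c$, let $\pi_c$ be the probability that $b(G\setminus\{c\})$ violates $c$. This event is independent of $X_c$, so $b(G)$ violates $c$ with probability $e^{-\theta\nu_c}\pi_c$.

If $c\in G$ and $b(G\setminus\{c\})$ violates $c$, then $c\in G^\circ$ by (17). Hence $\sum_c(1-e^{-\theta\nu_c})\pi_c\le2p$. Since $xe^{-x}\le1-e^{-x}$, the expected weight of the common constraints violated by $b(G)$ is at most $2p/\theta=q/2$.

Call $b$ *good* if the common constraints it violates have weight at most $q$. By Markov's inequality, the good pairs have $Q$-probability at least $1/2$.

Let $b$ be good, and let $s_{\sigma i}$ be the point of $I_i(\beta,\gamma)$ nearest to $\eta_i(b_\sigma)$. If these two points differ, choose $u$ strictly between them, so close to $\eta_i(b_\sigma)$ that $d_i(u,\eta_i(b_\sigma))=0$. Every interval contributing to $d_i(s_{\sigma i},u)$ gives a common constraint violated by $b_\sigma$. Lemma 1(c) therefore yields

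$$\sum_{i=1}^nd_i(s_{\sigma i},\eta_i(b_\sigma))\le C(q+1)\le Cq.$$

By Lemma 1(b), $e(b;\beta,\gamma)\le Cq$. By Lemma 1(c) again, $V(\beta,b_\sigma)\le CR$. It follows that the constraints owned by $\beta$ and violated by $b$ have total weight at most $CR$.

*Step 2: $Q_\beta$ dominates a multiple of $Q$ on the good pairs.* Condition on $G$, and suppose that $b=b(G)$ is good. The $X_c$ remain independent. Each member of $G^\circ$ belongs to $G_\beta$ with conditional probability

$$\frac{1-e^{-\theta'\nu_c}}{1-e^{-\theta\nu_c}}\ge\frac{\theta'}{\theta}=\frac q{4R}.$$

A constraint owned by $\beta$ and violated by $b$ is not in $G$. It stays out of $G_\beta$ with conditional probability one if it is common, and $e^{-\theta'\nu_c}$ if it is not. By Step 1, all such constraints stay out with probability at least $e^{-\theta'CR}=e^{-Cp}$. So (17) gives

$$Q_\beta(b)\ge\Big(\frac q{4R}\Big)^{2p}e^{-Cp}\,Q(b)\qquad\text{for every good }b.$$

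The same bound holds for $Q_\gamma$. Summing over the good pairs proves (6) for a large enough $C_2$. ∎

**Checking Conditions (C.1) to (C.3) for generalized linear models.** Suppose

$$f_i(y;\eta)=\exp[\{y\vartheta(\eta)-\Psi(\vartheta(\eta))\}/\phi_i]$$

with respect to a suitable measure, where $\phi_i>0$ is known. Let $\vartheta$ be continuous and non-decreasing, with values in the interior of the natural parameter space. Conditions (C.1) and (C.2) are immediate, and (C.3) follows from Scheffé's lemma. A decreasing link is handled by changing the sign of $\mathbf x_i$.

This covers normal, Poisson and gamma responses. It also covers binomial responses with any numbers of trials and any continuous non-decreasing $h:\mathbb R\to(0,1)$. In particular, it includes the logit, probit, log-log and complementary log-log links, and the link with several local likelihood maxima constructed by Qian and Wu (2006).

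**Example. Convexity cannot be dropped.** We embed in a regression model a path detection problem of the kind studied by Arias-Castro, Candès, Helgason and Zeitouni (2008). Take binary responses and $p=3$. Let $h$ equal $1/2$ on $(-\infty,0]$ and $3/4$ on $[1,\infty)$, and be linear in between. Put

$$K_0=\{0\},\qquad K_1=\{(1,s,s^2)^\top:\ s\text{ in the Cantor set}\}.$$

List the closed intervals of the Cantor construction level by level, with $2^k$ intervals at level $k\ge1$. For each interval, choose a quadratic that is at least $1$ on it and at most $0$ on the other intervals of its level. Use the coefficients of this quadratic as a design point.

Under $K_0$ all success probabilities are $1/2$. Under a point of $K_1$, exactly one at each level is changed to $3/4$. Hence $D_n\ge c\log n$ on $K_0\times K_1$ for $n\ge2$, with some $c>0$.

Let $\Lambda$ be the likelihood ratio, against $P_0$, of the mixture over $K_1$ with the Cantor distribution. Two independent Cantor points share exactly $k$ intervals with probability $2^{-k-1}$. Each shared interval that has been observed contributes a factor $5/4$ to the second moment. Therefore

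$$E_0\Lambda^2\le\sum_{k\ge0}2^{-k-1}(5/4)^k=4/3.$$

Le Cam's inequality and Hölder's inequality now give

$$r_n(K_0,K_1)\ge\tfrac12(E_0\Lambda^{1/2})^2\ge(2E_0\Lambda^2)^{-1}\ge3/8\qquad\text{for all }n.$$

So Theorems 1 and 4(a) both fail for non-convex compact sets. Since $D_n^{1/2}$ is a pseudo-metric, it also follows that no estimator in this model has $D_n(\hat\beta_n,\beta)=o_P(\log n)$ uniformly in $\beta$.
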